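\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\girth}{girth}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zE}[1]{z^{\mathcal{E}}_{#1}(G)}
\newcommand{\zC}[1]{z^{\mathcal{C}}_{#1}(G)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{On the Gap between the Exact Subgraph Hierarchy and its Compressed
Version for the Stable Set Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
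\maketitle

\begin{abstract}
Consider a graph $G$ of order $n$. The exact subgraph hierarchy (ESH) and the
compressed ESH (CESH) bound its stability number $\alpha(G)$ from above. They
add the same constraints to two different semidefinite programs for the
Lov\'asz theta function. Gaar proved that their $k$-th levels satisfy
$\zE{k}\le\zC{k}$, and asked whether a constant number of additional levels
lets the CESH catch up with the ESH.

In this paper we extend her theorem to the two-sided estimate
$\zE{k}\le\zC{k}\le 64\sqrt{k}\,\zE{k}$. The order $\sqrt{k}$ is best possible,
even if the CESH may use an arbitrary fixed higher level: for all $K\ge k$ there
is a graph with $\zC{K}\ge\sqrt{k}\,\zE{k}/300$.

We also answer her question in the negative for every $k\ge2$. For each $n\ge7$
we give a graph on which level $3$ of the ESH equals $\alpha(G)$ and level $n-5$
of the CESH does not. This is optimal up to two levels, because level $n-2$ of
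the CESH always equals $\alpha(G)$. Matching the second level of the ESH already
requires at least $n/4-8$ levels in the worst case.
\end{abstract}

\section{Introduction}

A set of pairwise non-adjacent vertices of a graph $G=(V,E)$ is called stable,
and the stability number $\alpha(G)$ is the largest size of such a set. Since
computing $\alpha(G)$ is NP-hard, exact algorithms depend on upper bounds that
are both strong and tractable. Semidefinite programs (SDPs) are a main source of
such bounds.

The classical example is the theta function $\vartheta(G)$. For a graph on $n$
vertices, Lov\'asz~\cite{Lovasz} expressed it as an SDP~\eqref{Tn} over matrices
of order $n$, and Gr\"otschel, Lov\'asz and Schrijver~\cite{GLS} as an
SDP~\eqref{Tn1} over matrices of order $n+1$. Gruber and
Rendl~\cite{GruberRendl} showed that optimal solutions of the two programs can
be turned into each other by scaling. Galli and Letchford~\cite{GalliLetchford}
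found that the equivalence breaks down when cutting planes are added, typically
in favor of~\eqref{Tn1}.

A systematic way of adding cutting planes is the exact subgraph hierarchy (ESH)
of Adams, Anjos, Rendl and Wiegele~\cite{AARW}. Its $k$-th level $\zE{k}$
strengthens~\eqref{Tn1} by an exact subgraph constraint (ESC) for each set of
$k$ vertices. Gaar and Rendl~\cite{GaarRendl} and Gaar, Siebenhofer and
Wiegele~\cite{GSW} developed algorithms based on these constraints, and Gaar and
Pucher~\cite{GaarPucher} determined a range of levels on which they do not
improve $\vartheta(G)$ for Paley graphs.

Gaar~\cite{Gaar} added the same constraints to the smaller program~\eqref{Tn}
and called the result the compressed ESH (CESH), with $k$-th level $\zC{k}$. Her
main theorem says that the ESH is never worse than the CESH, whichever ESCs are
selected. It does not say how much is lost by the compression. In particular,
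she asked in~\cite[Section~6]{Gaar} for a constant $\ell$ with
$\zC{k+\ell}\le\zE{k}$ for all $G$ and $k$. We are not aware of an earlier answer
to this question, or of an earlier bound on $\zC{k}/\zE{k}$ in terms of $k$
alone.

In this paper we measure the loss in two ways. First, we determine the
worst-case ratio of the bounds up to an absolute constant. For all $1\le k\le K$
we prove
\[
\frac{\sqrt{k}}{300}\ \le\ \sup_G\frac{\zC{K}}{\zE{k}}\ \le\ 64\sqrt{k}.
\]
So the loss is bounded independently of the graph, but it is unbounded in $k$,
and no level $K$ depending only on $k$ reduces its order. For an arbitrary
selection of subgraphs of order at most $k$ we show that the ratio is at most
$2k$.

Second, we consider the smallest level of the CESH that is at least as good as
level $k$ of the ESH on all graphs of order $n\ge 7$. For every $k\ge3$ it is one
of $n-4$, $n-3$ and $n-2$, and for $k=2$ it is at least $n/4-8$. Hence the
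constant $\ell$ does not exist. The scaled ESH of~\cite{Gaar} has the same values
as the CESH by~\cite[Theorem~2]{Gaar}, so all our results apply to it as well.

We proceed as follows. Section~\ref{sec:prelim} contains the definitions and a
conic description of the CESH. We prove the reverse inequalities in
Section~\ref{sec:upper} and the matching lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:levels} deals with the number of additional levels and depends
only on Section~\ref{sec:prelim}. Open questions are collected in
Section~\ref{sec:concl}.

Our notation is as follows. We write $\one$ for the all-ones vector, $\one_S$
for the incidence vector of a set $S$, $e_i$ for a unit vector and $\Id$ for the
identity matrix. The vector $\diag(X)$ is the diagonal of $X$, and $\Diag(x)$ is
the diagonal matrix with diagonal $x$. For $I\subseteq V$, the induced subgraph
is $G_I$ and the principal submatrix is $X_I$. A matrix $X$ vanishes on $E$ if
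$X_{i,j}=0$ for all $\{i,j\}\in E$. The symbol $\triangle$ denotes the symmetric
difference. All random variables take finitely many values.

\section{The Two Hierarchies}\label{sec:prelim}

This section recalls both hierarchies and isolates the feature in which their
constraints differ.

\subsection{Definition of the ESH and the CESH}

The two formulations of the theta function, both over symmetric matrices $X$,
are
\begin{align}
\vartheta(G)&=\max\{\one^\top x:\ \diag(X)=x,\ X\text{ vanishes on }E,\
X\succcurlyeq xx^\top\},\tag{$T_{n+1}$}\label{Tn1}\\
\vartheta(G)&=\max\{\one^\top X\one:\ \trace(X)=1,\ X\text{ vanishes on }E,\
X\succcurlyeq0\}.\tag{$T_n$}\label{Tn}
\end{align}
Here $X\succcurlyeq xx^\top$ is equivalent to
$\left(\begin{smallmatrix}1&x^\top\\x&X\end{smallmatrix}\right)\succcurlyeq0$.

\begin{definition}
Let $\STAB^2(G)$ be the convex hull of the matrices $\one_S\one_S^\top$, where
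$S$ ranges over the stable sets of $G$, including the empty set. The ESC for
$I\subseteq V$ is the condition $X_I\in\STAB^2(G_I)$. For a family $J$ of subsets
of $V$, let $\zE{J}$ and $\zC{J}$ be the optimal values of~\eqref{Tn1}
and~\eqref{Tn}, respectively, after adding the ESCs for all $I\in J$. For
$J_k=\{I\subseteq V:|I|\le k\}$ we abbreviate these values by $\zE{k}$ and
$\zC{k}$.
\end{definition}

The ESC for a set implies the ESCs for its subsets, so for $k\le n$ it suffices
to impose them for $|I|=k$. Both sequences are non-increasing in $k$, equal
$\vartheta(G)$ for $k\le1$ and equal $\alpha(G)$ for $k\ge n$,
see~\cite[Lemmas~2 and~5]{Gaar}. The following is the theorem that we sharpen.

\begin{theorem}[{Gaar~\cite[Theorem~1]{Gaar}}]\label{thm:gaar}
Every graph $G$ and every family $J$ of subsets of its vertices satisfy
$\zE{J}\le\zC{J}$.
\end{theorem}

\subsection{Representations and Their Mass}

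It is useful to separate the conic part of an ESC from its normalization.

\begin{definition}
A representation of a matrix $A\in\R^{I\times I}$ is an identity
\[
A=\sum_{s\in\{0,1\}^I\setminus\{0\}}\mu_s\,ss^\top
\qquad\text{with all }\mu_s\ge0.
\]
Its mass is $\sum_s\mu_s$, and $A$ is representable if it has a representation.
A matrix $X\succcurlyeq0$ is $J$-admissible if it vanishes on $E$ and $X_I$ is
representable for all $I\in J$.
\end{definition}

Representability is preserved under non-negative linear combinations, under
taking principal submatrices and under padding with zeros. The next lemma shows
that the ESH restricts the mass, whereas the CESH ignores it. Parts (a) and (b)
rephrase the arguments of~\cite[Lemmas~3 and~6]{Gaar}.

\begin{lemma}\label{lem:mass}
Let $X$ be a symmetric matrix that vanishes on $E$.
\begin{enumerate}
\item[(a)] A representation of $X_I$ uses only incidence vectors of stable sets
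and has mass at most $\trace(X_I)$. The ESC for $I$ holds if and only if $X_I$
has a representation of mass at most $1$.
\item[(b)] The value $\zC{J}$ is the maximum of $\one^\top Y\one/\trace(Y)$ over
all $J$-admissible $Y\ne0$.
\item[(c)] Let $M>0$ and $x=\diag(X)$. If $MX\succcurlyeq xx^\top$ and each $X_I$
with $I\in J$ has a representation of mass at most $M$, then
$\zE{J}\ge\trace(X)/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\mu_s>0$ and $s_i=s_j=1$, then $X_{i,j}>0$, so $\{i,j\}\notin E$. Moreover
$\trace(ss^\top)\ge1$ for $s\ne0$. Missing mass can be assigned to the empty set,
which proves (a). By (a), the feasible solutions for $\zC{J}$ are exactly the
$J$-admissible matrices of trace $1$, which gives (b). In (c), the pair
$(x/M,X/M)$ is feasible for $\zE{J}$.
\end{proof}

We use two standard sources of representations. The second one was applied to
ESCs in~\cite[Lemma~13]{GaarPucher}.

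\begin{lemma}\label{lem:rep}
\begin{enumerate}
\item[(a)] For $y\in[0,1]^I$, let $\Pi(y)$ have diagonal entries $y_i$ and
off-diagonal entries $y_iy_j$. Then $\Pi(y)$ has a representation of mass at
most~$1$.
\item[(b)] A symmetric matrix $A$ with non-negative entries and
$A_{i,i}\ge\sum_{j\ne i}A_{i,j}$ for all $i$ is representable.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Pi(y)=\Ex[ss^\top]$ for independent $s_i\in\{0,1\}$ with means $y_i$.
In (b), subtracting $\sum_{i<j}A_{i,j}(e_i+e_j)(e_i+e_j)^\top$ from $A$ leaves a
non-negative diagonal matrix.
\end{proof}

\section{Reverse Inequalities}\label{sec:upper}

In this section we turn a solution of the CESH into a solution of the ESH. We
first repair the semidefiniteness constraint and then reduce the mass.

\subsection{Comparison for Arbitrary Sets of Subgraphs}

Fix $G$ and $J$ and put $\gamma=\zC{J}$. By Lemma~\ref{lem:mass}(b) there is a
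$J$-admissible matrix $X$ with $\trace(X)=\gamma$ and $\one^\top X\one=\gamma^2$.
Write $X_{i,j}=\langle v_i,v_j\rangle$, and for $T\subseteq V$ define
\[
v_T=\sum_{i\in T}v_i,\qquad \Psi(T)=2\|v_T\|-\trace(X_T).
\]
Then $\Psi(V)=\gamma$, and $\Psi$ is subadditive on disjoint sets.

\begin{lemma}\label{lem:prune}
Let $W\subseteq V$ with $\Psi(W)>0$, and let $T$ maximize $\Psi$ among the
subsets of $W$. Put $g=\|v_T\|$. Then $g\ge\Psi(W)/2$, and the vector
$a\in\R^T$ with $a_i=\langle v_i,v_T\rangle/g$ satisfies
\begin{equation}\label{eq:prune}
\one^\top a=g,\qquad X_T\succcurlyeq aa^\top,\qquad
a_i^2\le X_{i,i}\le2a_i\le4\quad(i\in T).
\end{equation}
If moreover $J\subseteq J_k$, $a_i\le\tau$ for all $i\in T$, and $k\tau\ge2$,
then $\zE{J}\ge g/(k\tau)$.
\end{lemma}
\begin{proof}
We have $2g\ge\Psi(T)\ge\Psi(W)$ and $\one^\top a=g$. The matrix $X_T-aa^\top$ is
the Gram matrix of the projections of the $v_i$ onto $v_T^\perp$. So it is
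positive semidefinite, and $a_i^2\le X_{i,i}$. Since $\|v_T-v_i\|\ge g-a_i$, we
get
\[
\Psi(T)\ge\Psi(T\setminus\{i\})\ge\Psi(T)-2a_i+X_{i,i}.
\]
Thus $a_i^2\le X_{i,i}\le2a_i$, which also forces $0\le a_i\le2$.

For the last claim, obtain $Y$ from $X_T$ by raising the diagonal to $2a$, and
pad $Y$ and $a$ with zeros. Then $Y$ is $J$-admissible and
$4Y\succcurlyeq(2a)(2a)^\top$. Also $\trace(Y_I)\le2k\tau$ for $I\in J$ and
$\trace(Y)=2g$. Apply Lemma~\ref{lem:mass}(a) and (c) with $M=2k\tau\ge4$.
\end{proof}

This already gives a converse of Theorem~\ref{thm:gaar} in its full generality.

\begin{theorem}\label{thm:general}
Let $G$ be a graph, $k\ge1$ and $J\subseteq J_k$. Then
$\zE{J}\le\zC{J}\le2k\,\zE{J}$.
\end{theorem}
\begin{proof}
For every $T\subseteq V$ the matrix $X_T$, padded with zeros, is $J$-admissible.
Hence $\|v_T\|^2\le\gamma\trace(X_T)$ and
\[
\Psi(T)\le2\sqrt{\gamma\trace(X_T)}-\trace(X_T)\le\gamma=\Psi(V).
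\]
So Lemma~\ref{lem:prune} applies with $T=W=V$, $g=\gamma$ and $\tau=2$.
\end{proof}

\subsection{Comparison for Complete Levels}

For $J=J_k$ we can use half of each ESC for auxiliary random vertices. The next
lemma shows that halving the level in this way is cheap.

\begin{lemma}\label{lem:thin}
For $2\le k'\le k\le n$ we have $\zE{k}\ge\frac{k'-1}{k-1}\,\zE{k'}$.
\end{lemma}
\begin{proof}
Let $(y,Y)$ be optimal on level $k'$, let $d=(k'-1)/(k-1)$ and put
$Y'=d^2Y+(d-d^2)\Diag(y)$. Then $(dy,Y')$ is feasible for~\eqref{Tn1}. Let
$|I|=k$, and average the matrices $Y_{I'}$, padded with zeros, over all
$I'\subseteq I$ of size $k'$. The average lies in $\STAB^2(G_I)$. Its diagonal
entries are $\frac{k'}{k}y_i$ and its off-diagonal entries are
$\frac{k'}{k}dY_{i,j}$. Multiplying it by $dk/k'\le1$ gives $Y'_I$, so
$Y'_I\in\STAB^2(G_I)$.
\end{proof}

We can now prove our first main result.

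\begin{theorem}\label{thm:upper}
Let $G$ be a graph and $k\ge1$. Then $\zE{k}\le\zC{k}\le64\sqrt{k}\,\zE{k}$.
\end{theorem}
\begin{proof}
We may assume $k\le n$, and by Theorem~\ref{thm:general} also $k>1024$. Use the
notation above with $J=J_k$. Split $V$ into
$W_1=\{i:X_{i,i}\le256/k\}$ and $W_2=V\setminus W_1$. By subadditivity some
$W\in\{W_1,W_2\}$ has $\Psi(W)\ge\gamma/2$. Lemma~\ref{lem:prune} gives
$T\subseteq W$, $a$ and $g\ge\gamma/4$.

If $W=W_1$, then $a_i\le16/\sqrt{k}$ by~\eqref{eq:prune}. Lemma~\ref{lem:prune}
then yields $\zE{k}\ge g/(16\sqrt{k})\ge\gamma/(64\sqrt{k})$.

Now let $W=W_2$. Then $|T|\le k\trace(X_T)/256$ and $\trace(X_T)\le2g$, so
\begin{equation}\label{eq:size}
|T|\trace(X_T)\le kg^2/64.
\end{equation}
Put $k'=\lfloor k/2\rfloor+1$, $t=k-k'\ge k/4$ and $\lambda=1/\sqrt{k}$. Obtain
$Y$ from $\lambda^2X_T$ by raising the diagonal to $(\lambda+2\lambda^2)a$, and
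pad $Y$ and $a$ with zeros. We claim that $Y_I$ has a representation of mass at
most $8$ whenever $|I|\le k'$. It suffices to consider $I\subseteq T$.

For each tuple $\omega=(\omega_1,\dots,\omega_t)\in T^t$ the set
$I\cup\{\omega_1,\dots,\omega_t\}$ has at most $k$ elements. Choose a
representation $(\mu^\omega_s)_s$ of the corresponding submatrix of $X$. For a
function $\varphi$ of $(\omega,s)$ write
\[
\int\varphi=\frac1{|T|^t}\sum_{\omega}\sum_s\mu^\omega_s\,\varphi(\omega,s),
\qquad\text{and let}\qquad
w(\omega,s)=\frac{|T|}{tg}\sum_{r=1}^ts_{\omega_r}\ge0.
\]
For $i,j\in I$ we have
\[
\int s_is_j=X_{i,j},\qquad \int ws_i=\frac1g\sum_{j'\in T}X_{i,j'}=a_i.
\]
Expanding the square and using~\eqref{eq:size}, we also get
\[
\int w^2=\frac{|T|^2}{t^2g^2}
\left(t(t-1)\frac{g^2}{|T|^2}+t\,\frac{\trace(X_T)}{|T|}\right)
\le1+\frac{k}{64t}\le\frac{17}{16}.
\]
Let $s_I$ be the restriction of $s$ to $I$. The matrix
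\[
\int(\lambda+w)^2\,\Pi\Bigl(\frac{\lambda}{\lambda+w}\,s_I\Bigr)
\]
has off-diagonal entries $\lambda^2X_{i,j}$ and diagonal entries
$\lambda^2X_{i,i}+\lambda a_i$. Only terms with $s_I\ne0$ contribute. So by
Lemma~\ref{lem:rep}(a) it has a representation of mass at most
\[
\int\bigl(2\lambda^2\,\one^\top s_I+2w^2\bigr)
\le2\lambda^2\trace(X_I)+\frac{17}8.
\]
Adding $\lambda^2(2a_i-X_{i,i})e_ie_i^\top$ for each $i\in I$ gives a
representation of $Y_I$. By~\eqref{eq:prune} its mass is at most
\[
\frac{17}8+\lambda^2\sum_{i\in I}(X_{i,i}+2a_i)
\le\frac{17}8+\frac{8k'}{k}\le8,
\]
as claimed.

Furthermore, $Y$ vanishes on $E$ and
$8Y\succcurlyeq8\lambda^2aa^\top\succcurlyeq(\lambda+2\lambda^2)^2aa^\top$. Thus
Lemma~\ref{lem:mass}(c) gives $\zE{k'}\ge\lambda g/8\ge\gamma/(32\sqrt{k})$. As
$(k'-1)/(k-1)\ge1/2$, Lemma~\ref{lem:thin} completes the proof.
\end{proof}

\section{Tightness of the Factor \texorpdfstring{$\sqrt{k}$}{sqrt(k)}}
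\label{sec:lower}

In this section we construct graphs with $\zE{k}=O(n/\sqrt{k})$ and
$\zC{K}\ge n/202$. They contain many groups of about $k/2$ pairs of vertices such
that a stable set contains at most one pair of each group. The ESH detects this
through the mass. For the CESH we need a matrix that is positive semidefinite as
a whole and representable on all sets of $K$ vertices.

We draw on three known ideas. Local solutions are generated by propagation along
trees, as in the Sherali--Adams lower bounds of~\cite{dlVKM,CMM}. Near and far
pairs of vertices are treated separately and small errors are absorbed at the
end, in the spirit of~\cite{KhotSaket,RS}. Semidefiniteness comes from the
$\mathbb{Z}/2$-homology covers that Arzhantseva, Guentner and
\v{S}pakula~\cite{AGS} used to embed graphs of large girth into Hilbert space. We
prove everything that we need.

\subsection{Frames and Their Graphs}

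Fix an integer $q\ge3$. We call the elements of $U=\{1,\dots,q\}$ labels and the
two-element subsets of $U$ colors.

\begin{definition}
A frame is a finite non-empty bipartite graph $B$, whose nodes on the two sides
are called clouds and blocks, in which every block has a color and degree $q$,
and every cloud is adjacent to exactly one block of each color.

The graph $G(B)$ has a vertex $(y,a)$ for each cloud $y$ and each label $a$. Two
vertices $(y,a)$ and $(y',b)$ are adjacent if $y\ne y'$, $a\ne b$, and some block
of color $\{a,b\}$ is adjacent to both $y$ and $y'$.
\end{definition}

The complete bipartite graph with $q$ clouds and one block of each color is a
frame. The ESH gives a small bound for every frame.

\begin{lemma}\label{lem:frameESH}
Let $G=G(B)$ have $n$ vertices and let $k\ge2q$. Then
$\zE{k}\le n(\sqrt q+1)/q$.
\end{lemma}
\begin{proof}
There are $N=n/q$ clouds and $N(q-1)/2$ blocks. Let $(x,X)$ be feasible on level
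$k$, and consider a block $\beta$ of color $\{a,b\}$. A stable set contains both
$(y,a)$ and $(y,b)$ for at most one neighbor $y$ of $\beta$. The ESC for these
$2q$ vertices therefore gives $\sum_{y\sim\beta}X_{(y,a),(y,b)}\le1$.

Put $\eta_y=\sum_ax_{(y,a)}$. From $X\succcurlyeq xx^\top$ we get
$\eta_y^2\le\eta_y+2\sum_{a<b}X_{(y,a),(y,b)}$. Summing over all clouds yields
$\sum_y(\eta_y^2-\eta_y)\le N(q-1)$. By convexity the mean $\eta$ of the $\eta_y$
satisfies $\eta^2-\eta\le q-1$. Hence $\one^\top x=N\eta\le N(\sqrt q+1)$.
\end{proof}

Next we describe the frames on which the CESH will be weak. For a set $F$ of
edges, let $\partial F$ be the set of nodes of odd degree in $F$.

\begin{definition}
Let $B$ be a frame with a fixed node $o$. The cover $\widetilde B$ has as nodes
all pairs $y=(\bar y,F_y)$, where $\bar y$ is a node of $B$ and $F_y$ is a set of
edges of $B$ with $\partial F_y=\{o\}\triangle\{\bar y\}$. For each edge
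$\iota=\{\bar y,v\}$ of $B$, the node $y$ is adjacent to
$(v,F_y\triangle\{\iota\})$. The node $y$ inherits its side and color from
$\bar y$. We put $\Delta(y,y')=F_y\triangle F_{y'}$.
\end{definition}

Part (b) of the next lemma corresponds to~\cite[Propositions~3.4 and~3.11]{AGS}.

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(a)] The cover $\widetilde B$ is a frame with
$\girth(\widetilde B)\ge2\girth(B)$. In particular, there are frames of
arbitrarily large girth.
\item[(b)] Every path from $y$ to $y'$ in $\widetilde B$ has at least
$|\Delta(y,y')|$ edges. If $|\Delta(y,y')|<\girth(B)$, then $\Delta(y,y')$ forms
a path from $\bar y$ to $\bar y'$, and this path lifts to a path from $y$ to
$y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The projection $y\mapsto\bar y$ is bijective on neighborhoods, so $\widetilde B$
is a frame. A cycle of $\widetilde B$ projects to a closed walk that never turns
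back immediately, so the edges of this walk contain a cycle of $B$. The walk uses
every edge an even number of times, which proves (a).

Each step in $\widetilde B$ changes $F_y$ by one edge, which gives the first
claim in (b). If $|\Delta(y,y')|<\girth(B)$, then $\Delta(y,y')$ is a forest
whose set of nodes of odd degree is $\{\bar y\}\triangle\{\bar y'\}$. Hence it is
a path from $\bar y$ to $\bar y'$, possibly without edges. Its lift starting at
$y$ ends at $(\bar y',F_y\triangle\Delta(y,y'))=y'$.
\end{proof}

\subsection{A Positive Semidefinite Matrix}

From now on let $\delta=1/100$. For a color $p=\{a,b\}$ define
\[
N_p=e_ae_a^\top+e_be_b^\top+(e_a-e_b)(e_a-e_b)^\top\in\R^{U\times U}.
\]
This matrix equals $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$
on $p\times p$ and is zero elsewhere. For a path $P$ from one cloud to another
that passes through blocks of colors $p_1,\dots,p_d$, in this order, let
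\[
R_P=\delta^{d-1}N_{p_1}\cdots N_{p_d}.
\]
Each $N_p$ has spectral norm $3$ and $P$ has $|P|=2d$ edges. Therefore
\begin{equation}\label{eq:decay}
|(R_P)_{a,b}|\le100\,(3\delta)^d\le\min\{3,\ 100\cdot2^{-|P|}\}.
\end{equation}

\begin{lemma}\label{lem:psd}
There is a matrix $C\succcurlyeq0$, indexed by the vertices of
$G(\widetilde B)$, whose $U\times U$ submatrices $C_{y,y'}$ for clouds $y,y'$ have
the following properties.
\begin{enumerate}
\item[(a)] $C_{y,y}=100\,\Id$.
\item[(b)] If $0<|\Delta(y,y')|<\girth(B)$, then $C_{y,y'}=R_P$ for the path $P$
from $y$ to $y'$ given by Lemma~\ref{lem:cover}(b).
\item[(c)] All entries of $C_{y,y'}$ have absolute value at most
$100\cdot2^{-|\Delta(y,y')|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the following vectors independently and uniformly at random: a vector
$\sigma_v\in\{-1,1\}^U$ for each cloud $v$ of $B$, and a vector
$\zeta_\beta\in\sqrt{3\delta}\,\{e_a,\,e_b,\,e_a-e_b\}$ for each block $\beta$ of
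$B$, where $p=\{a,b\}$ with $a<b$ is its color. Then
$\Ex[\sigma_v\sigma_v^\top]=\Id$ and
$\Ex[\zeta_\beta\zeta_\beta^\top]=\delta N_p$. For an edge $\iota=\{v,\beta\}$ put
$t_\iota=\sigma_v^\top\zeta_\beta$, so that $|t_\iota|\le2\sqrt{3\delta}\le1/2$.
Define
\[
C_{y,y'}=\frac1\delta\,\Ex\Bigl[\sigma_{\bar y}\sigma_{\bar y'}^\top
\prod_{\iota\in\Delta(y,y')}t_\iota\Bigr].
\]
Properties (a) and (c) are immediate.

Given all $\sigma_v$ and $\zeta_\beta$, choose independent signs $\kappa_\iota$
with means $t_\iota$. Then $\delta C$ is the matrix of second moments of the
variables $\sigma_{\bar y,a}\prod_{\iota\in F_y}\kappa_\iota$, so
$C\succcurlyeq0$.

In (b), let $v_0,\beta_1,v_1,\dots,\beta_d,v_d$ be the path formed by
$\Delta(y,y')$. The matrix inside the expectation equals
\[
(\sigma_{v_0}\sigma_{v_0}^\top)(\zeta_{\beta_1}\zeta_{\beta_1}^\top)
(\sigma_{v_1}\sigma_{v_1}^\top)\cdots
(\zeta_{\beta_d}\zeta_{\beta_d}^\top)(\sigma_{v_d}\sigma_{v_d}^\top).
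\]
The factors are independent, so the expectation is
$\delta^dN_{p_1}\cdots N_{p_d}=\delta R_P$.
\end{proof}

\subsection{Representations on Trees}

We now realize the matrices $R_P$ as covariances of bounded non-negative random
variables $f$. Auxiliary variables $\xi$ carry the correlation from one cloud to
the next. The following lemma describes a single step.

\begin{lemma}\label{lem:step}
Let $A$ be a set of one or two labels. Let $m\in[0,14]^A$ be a random vector with
$\Ex[m]=\one$ that always has at most one non-zero entry. Using additional
randomness one can construct $f\in\{0,200\}^A$, with at most one non-zero entry,
and $\xi\in[-\frac12,1]^A$ such that
\[
\Ex[f\mid m]=m,\quad \Ex[\xi\mid m]=\delta(m-\one),\quad
\Ex[\xi\xi^\top]=\delta\,\Id,\quad \Ex[f\xi^\top]=\Id.
\]
\end{lemma}
\begin{proof}
Given $m$, we choose one of $|A|+1$ outcomes. For each $a\in A$, with probability
$\delta m_a/2$ we set $f=200e_a$ and $\xi^0=e_a$. The remaining outcome
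$\mathcal N$ has conditional probability $\nu=1-\delta\,\one^\top m/2\ge0.93$. On
$\mathcal N$ we set $f=0$ and $\xi^0=\delta(m/2-\one)/\nu$. Then
$\Ex[f\mid m]=m$ and $\Ex[\xi^0\mid m]=\delta(m-\one)$.

On $\mathcal N$ we have $\|\xi^0\|^2\le37\delta^2/0.93^2\le\delta/2$. The other
outcomes contribute $\frac\delta2\Id$ to $\Sigma=\Ex[\xi^0(\xi^0)^\top]$, so
$\Sigma\preccurlyeq\delta\,\Id$. Let $H$ be the positive semidefinite square root
of $(\delta\,\Id-\Sigma)/\Pr(\mathcal N)$, and let $\kappa\in\{-1,1\}^A$ be
uniform and independent of all previous choices. Put $\xi=\xi^0+H\kappa$ on
$\mathcal N$ and $\xi=\xi^0$ otherwise.

This keeps the conditional mean and gives $\Ex[\xi\xi^\top]=\delta\,\Id$. On
$\mathcal N$ we have $\|\xi\|\le\sqrt{\delta/2}+\sqrt{2\delta/0.93}<\frac12$.
Finally, $\Ex[f\xi^\top]=\sum_a\frac\delta2\cdot200\,e_ae_a^\top=\Id$.
\end{proof}

\begin{lemma}\label{lem:tree}
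Let $\mathcal T$ be a tree that is a subgraph of a frame and contains a cloud.
There are random vectors $f_y\in\{0,200\}^U$ with $\Ex[f_y]=\one$, one for each
cloud $y$ of $\mathcal T$, with the following properties.
\begin{enumerate}
\item[(a)] For each $y$ we have $\Ex[f_{y,a}f_{y,b}]=1$ for all colors $\{a,b\}$,
with at most one exception, for which the value is $0$.
\item[(b)] If $y\ne y'$ and $P$ is the path from $y$ to $y'$ in $\mathcal T$, then
$\Ex[f_yf_{y'}^\top]=\one\one^\top+R_P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Root $\mathcal T$ at a cloud. From the root downwards we construct $(f_y,\xi_y)$
for each cloud $y$ and $m_\beta$ for each block $\beta$. Each node uses only the
variables of its parent and new independent randomness. Hence, given the
variables at a node, the branches below it and the rest of the tree are
conditionally independent.

\emph{Clouds.} If $y$ has a parent $\beta$ of color $p$, we obtain the entries of
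$(f_y,\xi_y)$ on $p$ by applying Lemma~\ref{lem:step} to $m_\beta$. We call all
other labels fresh at $y$. At the root every label is fresh. For each fresh label
$a$ we independently apply Lemma~\ref{lem:step} with $A=\{a\}$ and $m=1$. This
gives (a), the exception being $p$, as well as
\begin{equation}\label{eq:cloud}
\Ex[f_y]=\one,\quad\Ex[\xi_y]=0,\quad
\Ex[\xi_y\xi_y^\top]=\delta\,\Id,\quad\Ex[f_y\xi_y^\top]=\Id.
\end{equation}

\emph{Blocks.} Let $\beta$ have color $p=\{a,b\}$ and parent $y$, and write
$\xi=\xi_y$. Put $\rho=3/((1+4\delta)(1+\delta))\in[2,3]$. Let
$(\chi_a,\chi_b)$ be $(\rho,0)$ or $(0,\rho)$ with probability $1/\rho$ each, and
$(0,0)$ otherwise. Define
\[
m_{\beta,a}=\chi_a(1+2\xi_a)(1-\xi_b),\qquad
m_{\beta,b}=\chi_b(1+2\xi_b)(1-\xi_a).
\]
Both entries lie in $[0,14]$ and at most one is non-zero. The blocks adjacent to
$y$ have distinct colors, so one of $a,b$ is fresh at $y$. Hence $\xi_a$ and
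$\xi_b$ are independent. By~\eqref{eq:cloud}, both entries of $m_\beta$ have mean
$1$ and second moment $\rho(1+4\delta)(1+\delta)=3$. In particular,
Lemma~\ref{lem:step} applies to $m_\beta$, so the construction is well defined.

Let $h_\beta\in\R^U$ be $m_\beta-\one$ on $p$ and zero elsewhere. Then
\begin{equation}\label{eq:block}
\Ex[h_\beta h_\beta^\top]=N_p,\qquad
\Ex[h_\beta\mid f_y,\xi_y]=N_p\,\xi-2\xi_a\xi_b\one_p.
\end{equation}

\emph{The quadratic term.} We show that the last term in~\eqref{eq:block} does
not contribute to any covariance that we need. Say $a$ is fresh at $y$. Then
$\xi_a\xi_b$ has mean zero, also conditionally on the variables at the parent of
$y$. Now let $\varphi$ be $\xi_c$ or $f_{y,c}$ for a label $c$, or
$\xi_{a'}\xi_{b'}$ for a color $\{a',b'\}\ne p$. We claim that
$\Ex[\xi_a\xi_b\varphi]=0$. If $\varphi$ does not involve the label $a$, the
expectation has the factor $\Ex[\xi_a]=0$. Otherwise it has the factor
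$\Ex[\xi_b]=0$ or a factor $\Ex[\xi_b\xi_{b'}]=0$ with $b'\ne b$.

Put $g_y=f_y-\one$. Let $\beta'\neq\beta$ be another child of $y$, of color $p'$,
and let $\beta_0$ be the parent of $y$, whenever these exist.
From~\eqref{eq:cloud}, \eqref{eq:block}, the claim and Lemma~\ref{lem:step} we
obtain
\begin{align}
\Ex[g_yh_\beta^\top]&=N_p,&
\Ex[h_\beta h_{\beta'}^\top]&=\delta N_pN_{p'},\label{eq:top}\\
\Ex[g_y\mid h_{\beta_0}]&=h_{\beta_0},&
\Ex[h_\beta\mid h_{\beta_0}]&=\delta N_ph_{\beta_0}.\label{eq:down}
\end{align}

\emph{Paths.} Let $P$ be the path from $y$ to $y'$, with blocks
$\beta_1,\dots,\beta_d$ of colors $p_1,\dots,p_d$. We must show
$\Ex[g_yg_{y'}^\top]=R_P$. Repeated use of~\eqref{eq:down} gives
\begin{align*}
\Ex[g_y\mid h_{\beta_i}]&=\delta^{i-1}N_{p_1}\cdots N_{p_{i-1}}h_{\beta_i}
&&\text{if $y$ lies below $\beta_i$,}\\
\Ex[g_{y'}^\top\mid h_{\beta_j}]
&=\delta^{d-j}h_{\beta_j}^\top N_{p_{j+1}}\cdots N_{p_d}
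&&\text{if $y'$ lies below $\beta_j$.}
\end{align*}
We combine these formulas, using conditional independence, at the node of $P$
closest to the root. If it is a block $\beta_i$, take $j=i$ and use the first
identity in~\eqref{eq:block}. If it is the cloud between $\beta_i$ and
$\beta_{i+1}$, take $j=i+1$ and use the second identity in~\eqref{eq:top}. If it
is $y$, take $j=1$ and use the first identity in~\eqref{eq:top}. The case of $y'$
is symmetric. Each time the result is $\delta^{d-1}N_{p_1}\cdots N_{p_d}$.
\end{proof}

\subsection{Comparison of the Two Bounds on Covers}

The exceptional pairs in Lemma~\ref{lem:tree}(a) form a matching. Correcting them
adds little to each diagonal entry, although it may add a lot of mass. This is
harmless for the CESH and leads to our second main result.

\begin{theorem}\label{thm:lower}
For all $1\le k\le K$ there is a graph $G$ on at least $K$ vertices with
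$\zC{K}\ge\frac{\sqrt{k}}{300}\,\zE{k}$.
\end{theorem}
\begin{proof}
For $k\le300^2$ an edgeless graph suffices. So let $k>300^2$ and
$q=\lfloor k/2\rfloor$. Put $\varepsilon=1/(8K)$ and choose an integer $r$ with
$100\cdot2^{-r}\le\varepsilon$. Let $B$ be a frame with $\girth(B)>K^2r$, and let
$G=G(\widetilde B)$ have $n$ vertices. As $\widetilde B$ has minimum degree at
least $3$, it contains a cycle, and so $n\ge K$. With $C$ from
Lemma~\ref{lem:psd} define
\[
X=\one\one^\top+C+101\,\Id.
\]
Then $X\succcurlyeq0$, all diagonal entries equal $202$, and
$\one^\top X\one\ge n^2$. By Lemma~\ref{lem:psd}(b) with $d=1$, the entry of $C$
on an edge of $G$ is $-1$. So $X$ vanishes on $E$.

We show that $X_I$ is representable if $|I|\le K$. Call two clouds $y,y'$ near if
$|\Delta(y,y')|\le r$, and far otherwise. Take all clouds that occur in $I$ and,
for each near pair of them, the path of Lemma~\ref{lem:cover}(b). Their union has
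at most $K^2r$ edges, so it is a forest. Apply Lemma~\ref{lem:tree} independently
to its components, and let $f_I=(f_{y,a})_{(y,a)\in I}$. By
Lemma~\ref{lem:rep}(a) the matrix
\[
Z=200^2\,\Ex\bigl[\Pi(f_I/200)\bigr]
\]
is representable. It has diagonal entries $200$ and off-diagonal entries
$\Ex[f_uf_v]$. Consider distinct $u=(y,a)$ and $v=(y',b)$ in $I$.
\begin{itemize}
\item If $y=y'$, then $X_{u,v}=1$. Also $Z_{u,v}=1$, apart from at most one
exceptional entry per row, which is $0$.
\item If $y\ne y'$ are near, then $X_{u,v}=Z_{u,v}\in[0,4]$ by
Lemmas~\ref{lem:psd}(b) and~\ref{lem:tree}(b) and by~\eqref{eq:decay}.
\item If $y,y'$ are far, then $|X_{u,v}-1|\le\varepsilon$ by
Lemma~\ref{lem:psd}(c). If they lie in different components, then $Z_{u,v}=1$.
Otherwise the path joining them has more than $r$ edges by
Lemma~\ref{lem:cover}(b), and $|Z_{u,v}-1|\le\varepsilon$ by~\eqref{eq:decay}.
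\end{itemize}
Let $A=X_I-(1-2\varepsilon)Z$. In the third case
$2\varepsilon^2\le A_{u,v}\le4\varepsilon$. So all off-diagonal entries of $A$ lie
in $[0,8\varepsilon]$, except for at most one entry per row, which is $1$. Their
sum in any row is at most $1+8K\varepsilon=2$, and the diagonal entries are at
least $2$. By Lemma~\ref{lem:rep}(b) the matrix $A$ is representable, and hence
so is $X_I$.

Thus $X$ is $J_K$-admissible, and Lemma~\ref{lem:mass}(b) gives
$\zC{K}\ge n/202$. Together with Lemma~\ref{lem:frameESH} we obtain
\[
\frac{\zC{K}}{\zE{k}}\ge\frac{q}{202(\sqrt q+1)}\ge\frac{\sqrt q-1}{202}
\ge\frac{0.7\sqrt{k}}{202}\ge\frac{\sqrt{k}}{300}.\qedhere
\]
\end{proof}

Since $\zC{K}\le\zC{k}$ for $K\ge k$, Theorems~\ref{thm:upper}
and~\ref{thm:lower} determine the order of the worst-case ratio.

\begin{corollary}\label{cor:ratio}
For all $1\le k\le K$ we have
$\sqrt{k}/300\le\sup_G\zC{K}/\zE{k}\le64\sqrt{k}$.
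\end{corollary}

\section{The Number of Additional Levels}\label{sec:levels}

Theorem~\ref{thm:lower} rules out a constant shift of levels, but it needs large
$k$ and very large graphs. In this section we treat every $k\ge2$ and count the
required levels in terms of $n$. Both of our examples consist of a fixed graph
and one large clique. The semidefiniteness constraint acts on the whole clique,
whereas a small ESC meets only a part of it.

\subsection{Comparison with the Third Level of the ESH}

We begin with a limit on any separation.

\begin{lemma}\label{lem:nminus2}
Every graph $G$ on $n\ge2$ vertices satisfies $\zC{n-2}=\alpha(G)$.
\end{lemma}
\begin{proof}
We prove by induction on $n\ge0$ that $\one^\top X\one\le\alpha(G)\trace(X)$ for
every $J_{n-2}$-admissible $X$. The case $n=0$ is trivial.

Suppose that all degrees are at least $2$. For a vertex $i$, let $I$ consist of
$i$ and its non-neighbors. Then $|I|\le n-2$, and a representation of $X_I$ gives
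$\sum_jX_{i,j}=\sum_s\mu_ss_i\one^\top s\le\alpha(G)X_{i,i}$. Summing over $i$
proves the claim.

Otherwise let $Q$ consist of a vertex of degree at most $1$ and its neighbors,
and let $T=V\setminus Q$. Then $Q$ is a clique and $\alpha(G_T)\le\alpha(G)-1$.
The triangle inequality, the induction hypothesis for $G_T$ and the
Cauchy--Schwarz inequality give
\[
\sqrt{\one^\top X\one}
\le\sqrt{(\alpha(G)-1)\trace(X_T)}+\sqrt{\trace(X_Q)}
\le\sqrt{\alpha(G)\trace(X)}.\qedhere
\]
\end{proof}

The CESH can need almost this many levels even if the ESH needs only three.

\begin{theorem}\label{thm:three}
For every $n\ge7$ there is a graph $G$ on $n$ vertices with
\[
\alpha(G)=\zE{3}=3<\zC{n-5}.
\]
\end{theorem}
\begin{proof}
Join two non-adjacent vertices $a$ and $d$ by the two paths $a,b_1,c_1,d$ and
$a,b_2,c_2,d$. Add a clique $Q$ of size $n-6$ and join all its vertices to $a$
and $d$. Put $B=\{b_1,b_2\}$, $C=\{c_1,c_2\}$ and $D=\{a,d\}$. The set
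$C\cup\{a\}$ is stable, so $\alpha(G)\ge3$.

Let $(x,X)$ be feasible on level $3$ of the ESH. Incidence vectors $s$ of stable
sets satisfy
\[
(1-s_a)(1-s_{b_i}-s_{c_i})\ge0\qquad\text{and}\qquad s_a(1-s_{c_i}-s_d)\ge0.
\]
Each inequality involves three vertices, so the ESCs give
\[
1-x_a-x_{b_i}-x_{c_i}+X_{a,c_i}\ge0\qquad\text{and}\qquad
x_a-X_{a,c_i}-X_{a,d}\ge0.
\]
Adding them yields $x_{b_i}+x_{c_i}\le1-X_{a,d}$ for $i=1,2$. Let
$\eta=\sum_{i\in Q\cup D}x_i$. The only non-adjacent pair in $Q\cup D$ is $D$, so
$X\succcurlyeq xx^\top$ implies $2\eta-1\le\eta^2\le\eta+2X_{a,d}$. Thus
$\eta\le1+2X_{a,d}$ and $\one^\top x\le3$. This proves $\alpha(G)=\zE{3}=3$.

For the CESH, let $\mathcal M$ be the family of stable sets of size $3$ and put
\[
Y=4\sum_{S\in\mathcal M}\one_S\one_S^\top+\one_D\one_D^\top-2\,\one_C\one_C^\top.
\]
For any $j\in Q$ we have
\[
2\,\one_C=\one_{C\cup\{j\}}+\one_{C\cup\{a\}}+\one_{B\cup\{d\}}
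-\one_{B\cup\{j\}}-\one_D,
\]
and the first four sets on the right belong to $\mathcal M$. For $u\in\R^V$ the
Cauchy--Schwarz inequality therefore gives
\[
4(u^\top\one_C)^2\le\Bigl(4\cdot\frac14+1\Bigr)
\Bigl(4\sum_{S\in\mathcal M}(u^\top\one_S)^2+(u^\top\one_D)^2\Bigr).
\]
Hence $Y\succcurlyeq0$. All sets in the definition of $Y$ are stable, so $Y$
vanishes on $E$.

Let $|I|\le n-5$. If $I$ misses some $j\in Q\cup\{a\}$, then $C$ and
$C\cup\{j\}\in\mathcal M$ have the same intersection with $I$. The term of
$C\cup\{j\}$ then absorbs the negative term in $Y_I$. Otherwise $I=Q\cup\{a\}$,
and the negative term is zero on $I$. So $Y$ is $J_{n-5}$-admissible.

A matrix $\one_S\one_S^\top$ contributes $|S|(|S|-3)$ to
$\one^\top Y\one-3\trace(Y)$, which therefore equals $-2+4>0$. By
Lemma~\ref{lem:mass}(b) we get $\zC{n-5}>3$.
\end{proof}

\subsection{Comparison with the Second Level of the ESH}

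For level $2$ we start from binary words of length six. They underlie the
classical example in Schrijver's paper~\cite{Schrijver} in which non-negativity
constraints improve $\vartheta(G)$.

\begin{theorem}\label{thm:two}
For every $n\ge33$ there is a graph $G$ on $n$ vertices with
\[
\alpha(G)=\zE{2}=4<\zC{K}\qquad\text{for all }0\le K<n/4-8.
\]
\end{theorem}
\begin{proof}
Let $V_0$ consist of the $32$ vectors in $\{-1,1\}^6$ with an even number of
negative entries. Distinct $v,v'\in V_0$ have inner product $2$, $-2$ or $-6$, and
we join them if it is $2$. Let $R=\{\one,-\one\}\subseteq V_0$. Add a clique $Q$
of size $m=n-32$ and join it completely to $V_0\setminus R$. Let $\mathcal M$ be
the family of stable sets of size $4$ contained in $V_0$.

Each of the $15$ partitions of the six coordinates into three pairs gives a set
$S\in\mathcal M$. It consists of $\one$ and the three vectors that are positive
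exactly on one of the pairs. In particular $\alpha(G)\ge4$. Such a set $S$ is a
subgroup of $V_0$ under entrywise multiplication. Its cosets belong to
$\mathcal M$ and partition $V_0$. Every pair of coordinates occurs in three
partitions, so the sum of $\one_S+\one_{-S}$ over the $15$ partitions is
$12\,\one_R+3\,\one_{V_0}$. Consequently
\begin{equation}\label{eq:span}
\one_R\in\operatorname{span}\{\one_S:S\in\mathcal M\}.
\end{equation}

Let $(x,X)$ be feasible on level $2$ of the ESH, so that $0\le X_{i,j}\le x_j$ for
all $i,j$. In $\R\times\R^6$ define
\[
u_0=(-2,0),\qquad u_v=(1/2,\,v/\sqrt8)\quad(v\in V_0),\qquad
u_j=(1,0)\quad(j\in Q).
\]
The vectors $u_v$ and $u_j$ have length $1$, and
\[
\langle u_0,u_v\rangle=-1,\qquad\langle u_0,u_j\rangle=-2,\qquad
\langle u_v,u_j\rangle=1/2.
\]
Moreover $\langle u_v,u_{v'}\rangle\le0$ for distinct non-adjacent
$v,v'\in V_0$. The Gram matrix of all these vectors has a non-negative inner
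product with $\left(\begin{smallmatrix}1&x^\top\\x&X\end{smallmatrix}\right)$.
Hence
\[
0\le4-\sum_{v\in V_0}x_v-3\sum_{j\in Q}x_j+\sum_{j\in Q}\sum_{v\in R}X_{v,j}
\le4-\one^\top x,
\]
which proves $\alpha(G)=\zE{2}=4$.

For the CESH, let $K<m/4$ and put
\[
Y=M\sum_{S\in\mathcal M}\one_S\one_S^\top
+\sum_{j\in Q}\one_{R\cup\{j\}}\one_{R\cup\{j\}}^\top-(m-K)\one_R\one_R^\top.
\]
This matrix vanishes on $E$, and by~\eqref{eq:span} it is positive semidefinite
for large $M$. A set $I$ with $|I|\le K$ misses at least $m-K$ vertices $j\in Q$,
and their terms absorb the negative term in $Y_I$. So $Y$ is $J_K$-admissible.
Finally,
\[
\one^\top Y\one-4\trace(Y)=-3m+4(m-K)=m-4K>0,
\]
and Lemma~\ref{lem:mass}(b) gives $\zC{K}>4$.
\end{proof}

The bound $\zE{2}\le4$ used only homogeneous consequences of the ESCs. So
homogeneous inequalities, whose effect on the two formulations was studied
in~\cite{GalliLetchford}, are already enough for a linear separation. Since both
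hierarchies are monotone, we can summarize this section as follows.

\begin{corollary}\label{cor:levels}
Let $L_k(n)$ be the smallest $K\ge0$ such that $\zC{K}\le\zE{k}$ for all graphs
$G$ on $n$ vertices. For $n\ge7$ we have
\[
n/4-8\le L_2(n)\le n-2\qquad\text{and}\qquad n-4\le L_k(n)\le n-2\quad(k\ge3).
\]
In particular, for no $k\ge2$ is there an $\ell$ with $\zC{k+\ell}\le\zE{k}$ for
all graphs~$G$.
\end{corollary}

\section{Conclusions}\label{sec:concl}

We have quantified Gaar's comparison of the ESH and the CESH. On level $k$ the
compression loses a factor of order $\sqrt{k}$ in the worst case, and this remains
true if the CESH is evaluated on any fixed higher level. Counted in levels, the
loss is within two of the largest conceivable value for every $k\ge3$.

Some questions remain open. We did not optimize the constants in
Corollary~\ref{cor:ratio}, and its lower bound is informative only for large $k$.
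It would be useful to know the worst-case ratio on the small levels that occur in
computations.

For arbitrary families $J\subseteq J_k$, our results place the worst-case ratio
between $\sqrt{k}/300$ and $2k$. The proof of Theorem~\ref{thm:upper} needs ESCs
that contain random vertices, so it does not close this gap.

Finally, we do not know the exact value of $L_k(n)$, or whether $L_2(n)$ is also
$n-O(1)$.

\end{document}
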